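\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tV}{\tilde{V}}

\begin{document}
\title{Limits of Approximation for Adaptive Stochastic $k$-Center\\ under Probabilistic Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\small
In the adaptive stochastic $k$-center problem, vertices appear independently, centers are chosen afterwards, and one asks for the least radius at which $k$ centers fail with probability at most $\rho$. We study how many additional centers an algorithm needs when the radius may not be relaxed and $\rho$ is part of the input, written in binary. Agrawal, Saberi and Ye solved the problem on trees and announced an approximation scheme of this kind for planar graphs. We show that none exists unless $\mathrm{P}=\mathrm{NP}$. Every factor below $3/2$ is NP-hard on planar graphs, and every factor below $2$ is NP-hard on graphs of sufficiently large constant treewidth. Both bounds hold with unit edge lengths and all probabilities equal to $1/2$, even if $\rho$ is relaxed to $\rho^\delta$ for a fixed $\delta>0$. The constant $2$ is matched by a randomized quasi-polynomial algorithm, which achieves factor $2+\epsilon$ for every fixed treewidth without relaxing $\rho$.
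}
\end{abstract}

\section{Introduction}

A planner who places facilities after the demand is known must still decide in advance how many to keep in reserve. If a shortage is very costly, the natural requirement is a probabilistic constraint: the reserve may be insufficient with probability at most $\rho$. When $\rho$ is moderately small, one can test this by solving a sample of scenarios. When $\rho$ is very small, the scenarios that matter never appear in a sample, and an algorithm has to exploit the structure of the problem.

Agrawal, Saberi and Ye \cite{ASY} did this for the $k$-center problem on trees with independent demands, by a dynamic program whose running time does not depend on $\rho$. Dynamic programs for trees usually extend to graphs of bounded treewidth, and often lead to approximation schemes for planar graphs. In this paper, we show that for the adaptive problem both extensions must lose a constant factor. We first define the problem, and then describe our results and earlier work.

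\paragraph{Adaptive stochastic $k$-center.}
The input is a connected graph $G=(V,E)$ with $n$ vertices and positive edge lengths, probabilities $p_v$, an integer $k\ge1$, and a threshold $\rho\in(0,1)$. All numbers are rationals written in binary. A random set $\tV$ contains each vertex $v$ independently with probability $p_v$. A center may be placed at any vertex, and it \emph{covers} the vertices within distance $r$. Let $\tau_r(S)$ be the least number of centers that cover $S\subseteq V$. The \emph{failure probability} and the \emph{value-at-risk} are
$$f(r,k)=P\big(\tau_r(\tV)>k\big),\qquad r^*=\min\{r\ge 0: f(r,k)\le\rho\}.$$

\paragraph{Approximation in the number of centers.}
A \emph{$\mu$-approximation} returns a radius $r$ such that
$$r\le r^*\qquad\text{and}\qquad f(r,\mu k)\le\rho .$$
Only the number of centers is relaxed. Our lower bounds also apply to the weaker notion of a \emph{$(\mu,\delta)$-approximation}, where $0<\delta<1$ and the second condition is replaced by $f(r,\mu k)\le\rho^\delta$. By comparing its output with a given radius $r$, such an algorithm distinguishes between
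\begin{equation}\label{gap}
f(r,k)\le\rho\qquad\text{and}\qquad f(r,\mu k)>\rho^\delta .
\end{equation}

\subsection{Summary of our results}

\begin{theorem}\label{planar}
For all $\epsilon,\delta\in(0,1/2)$ there is a constant $c$ such that distinguishing the cases in \eqref{gap} with $\mu=3/2-\epsilon$ is NP-hard on $c$-outerplanar graphs with unit edge lengths and all $p_v=1/2$. This holds for instances with $k=2$, and also for instances with $k\ge n^{1-\epsilon}$.
\end{theorem}

\begin{theorem}\label{treewidth}
For all $\epsilon,\delta\in(0,1/2)$ there is a constant $w$ such that distinguishing the cases in \eqref{gap} with $\mu=2-\epsilon$ is NP-hard on graphs of treewidth at most $w$ with unit edge lengths and all $p_v=1/2$. This holds for instances with $k=1$, and also for instances with $k\ge n^{1-\epsilon}$.
\end{theorem}

Since $k$ may be polynomially large, allowing polylogarithmically many further centers does not help. Both graph classes have bounded treewidth, so every individual scenario can be solved exactly in polynomial time.

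An efficient PTAS for the adaptive problem on planar and bounded genus graphs is announced in \cite[Sections 1.1, 1.2 and 3.2]{ASY}, with the details omitted. It is to relax only the number of centers, in time independent of $\rho$. Theorem~\ref{planar} refutes this claim unless $\mathrm{P}=\mathrm{NP}$. It does not affect the results of \cite{ASY} on trees or on the non-adaptive problem. Our instances have exponentially small $\rho$. Some restriction of this kind is necessary, because on graphs of bounded treewidth sampling loses only one center in time polynomial in $n$ and $1/\rho$ (see the end of Section~\ref{alg}).

The constant in Theorem~\ref{treewidth} has a matching upper bound.

\begin{theorem}\label{upper}
There are randomized algorithms that, with probability at least $2/3$, give
\begin{itemize}
\item[(a)] a $2$-approximation on any graph, in time $n^{O(k\log n)}$;
\item[(b)] for $0<\epsilon\le1$ and arbitrary $k$, a $(2+\epsilon)$-approximation on graphs of treewidth $w$, in time $n^{O(\epsilon^{-2}w\log^2n)}$.
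\end{itemize}
Both bounds omit a factor polynomial in the length of the input.
\end{theorem}

Thus, unless NP has randomized quasi-polynomial algorithms, $2$ is exactly the infimum of the factors that such algorithms achieve on all classes of bounded treewidth. For the classes of $c$-outerplanar graphs, the infimum lies between $3/2$ and $2$. We do not determine it, and we do not know whether Theorem~\ref{upper}(b) can be achieved in polynomial time.

\subsection{Related Work}

The closest work is \cite{ASY}. Its hardness result concerns the failure probability of adaptive edge cover in general graphs, with $p_v\le2^{-n}$ and no slack in the budget. We know of no earlier lower bound on the budget slack that the adaptive problem needs in planar or bounded treewidth metrics. Swamy \cite{Swamy} treats risk-averse covering under black-box distributions, with a relaxed probabilistic constraint and a running time that grows with $1/\rho$. Work on clustering uncertain points \cite{CM,GM,HL} mostly fixes the centers in advance and minimizes an expectation. For deterministic demands in a planar metric, local search gives a PTAS in the number of centers \cite{FL}.

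The worst-case counterpart of our problem is max-min covering, which asks for the demand set of a given size that is most expensive to cover. Feige et al.\ \cite{FJMM} and Gupta et al.\ \cite{GNR} give nearly matching logarithmic bounds for general set systems. In that setting a single scenario is already hard to approximate.

Our reductions use several known ideas. The source of hardness is the theorem of Dinur et al.\ \cite{DGKR} on hypergraph vertex cover, and we use the discrepancy method of Babai, Nisan and Szegedy \cite{BNS}. Our intermediate problem is a relative of geometric covering by slabs, which Chan and Grant \cite{CG} proved APX-hard, and of hitting lines by points, which was recently shown to have no constant-factor approximation unless $\mathrm{P}=\mathrm{NP}$ \cite{Lines}. We need points on a bounded number of columns and a particular location of the gap, so we give a separate proof. The realization of Monge matrices as planar distances is known, see Chang and Ophelders \cite{CO}, and we prove the simple case that we need. Pairs of sliding centers that leave one point uncovered also appear, as double ladders, in the work of Kluk et al.\ \cite{Kluk} on coresets. Our algorithm uses the sampling method of Karp, Luby and Madras \cite{KLM}.

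\section{Column transversal problem}\label{columns}

Consider several long parallel paths, with one center above them and one below. On each path, the first center covers the positions up to some value $\alpha$, and the second covers those from some value $\beta$ onwards. Each placement of the two centers leaves a set of vertices uncovered, and two centers fail when the demand meets all these sets. A planar graph can realize the values $\alpha$ and $\beta$ if they satisfy a Monge condition. In this section, we show that the resulting hitting problem is hard.

\paragraph{Definition.}
A \emph{column system} of width $L$ consists of $m$ \emph{sites} in $\{1,\dots,L\}\times\mathbb{Z}$, each given by a column and a position, and integers $\alpha_{t,i},\beta_{t,i}$ for $1\le t\le N$ and $0\le i\le L+1$. They must satisfy the following conditions.
\begin{itemize}
\item[(C1)] For all $t$ and $i$, either $\beta_{t,i}=\alpha_{t,i}+1$, or $\beta_{t,i}=\alpha_{t,i}+2$ and $(i,\alpha_{t,i}+1)$ is a site. The sites that arise in this way from row $t$ form the \emph{edge} $e_t$.
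\item[(C2)] For each $i\ge1$, both $\alpha_{t,i}-\alpha_{t,i-1}$ and $\beta_{t,i}-\beta_{t,i-1}$ are nondecreasing in $t$.
\item[(C3)] For $t<N$, we have $\alpha_{t+1,L+1}\ge\alpha_{t,L+1}+N$ and $\alpha_{t,0}\ge\alpha_{t+1,0}+N$.
\end{itemize}
Columns $0$ and $L+1$ contain no sites. A \emph{transversal} is a set of sites that meets every edge.

\begin{lemma}\label{hard}
For every $\theta\in(0,1)$ there is an $L$ for which the following cases are NP-hard to distinguish. The input is a column system of width $L$, with $m>3/\theta$ and all numbers written in unary.
\begin{itemize}
\item \emph{Small case:} some transversal has at most $\theta m$ sites.
\item \emph{Large case:} every transversal has more than $3m/4$ sites.
\end{itemize}
\end{lemma}

The rest of the section proves the lemma. We use the following result of \cite{DGKR} (Lemmas 4.2 and 4.3 of the arXiv version, with weights removed by duplicating vertices, as noted there). For every integer $d\ge3$ and every $\gamma>0$, given a $d$-uniform hypergraph $H$ on $X=\{1,\dots,\nu\}$, it is NP-hard to distinguish between:
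\begin{itemize}
\item[(i)] $H$ has a vertex cover of size at most $(\frac1{d-1}+\gamma)\nu$;
\item[(ii)] every set of at least $\gamma\nu$ vertices contains an edge of $H$.
\end{itemize}
We take $d=\lceil2/\theta\rceil$, $L=8d$ and $\gamma=2^{-L-4}$, so that $\frac1{d-1}+\gamma\le\frac2d\le\theta$. We may assume that $H$ has an edge.

\paragraph{Sites and edges.}
A \emph{pattern} is a map $\pi:\{1,\dots,L\}\to X\cup\{\bot\}$ that sends $d$ of the columns bijectively to an edge of $H$, and sends the others to $\bot$. Let $q$ be the least prime that exceeds both $L^3/\gamma$ and the number of patterns. List the patterns, with repetitions, as $(\pi_z)_{z\in\F_q}$. Put $s=3\cdot2^L$ and $Y=\F_q^s$. For $y=(y_1,\dots,y_L)\in Y^L$, let $y_{-i}$ be the tuple with $y_i$ omitted, and define
$$g(y)=\sum_{j=1}^s\prod_{i=1}^Ly_{i,j}\in\F_q .$$
The sites of column $i$ are the triples $(i,y_{-i},x)$ with $y_{-i}\in Y^{L-1}$ and $x\in X$. We assign their positions below. There is one row for each $y\in Y^L$, and its edge is
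$$e_y=\big\{\big(i,\,y_{-i},\,\pi_{g(y)}(i)\big):\ \pi_{g(y)}(i)\ne\bot\big\}.$$
Thus $N=|Y|^L$ and $m\ge L>3/\theta$. In case (i), the sites whose last coordinate lies in the vertex cover form a transversal of size at most $\theta m$.

\paragraph{Transversals in case (ii).}
We show that every set $I$ of at least $m/4$ sites contains an edge $e_y$. Taking complements then gives the large case.

Choose $y$ and $x$ uniformly at random. The number of columns $i$ with $(i,y_{-i},x)\in I$ is at most $8d$ and has mean at least $2d$. So it is at least $d$ with probability at least $1/8$. Hence there is a fixed set $J$ of $d$ columns such that
$$X_y=\{x\in X:(i,y_{-i},x)\in I\text{ for all }i\in J\}$$
has expected size at least $2^{-L}\nu/8=2\gamma\nu$. For at least a $\gamma$ fraction of the tuples $y$, the set $X_y$ therefore has at least $\gamma\nu$ elements, and so contains an edge of $H$. Placing that edge on the columns $J$ gives a pattern. Thus each such $y$ lies in one of the sets
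$$T_z=\{y:\ (i,y_{-i},\pi_z(i))\in I\text{ whenever }\pi_z(i)\ne\bot\},\qquad z\in\F_q .$$
Fix $z$ with $P(y\in T_z)\ge\gamma/q$. It remains to find $y\in T_z$ with $g(y)=z$, for then $e_y\subseteq I$.

The indicator of $T_z$ is a product of $L$ functions with values in $\{0,1\}$, the $i$th of which does not depend on $y_i$. Let $\chi$ be a nontrivial additive character of $\F_q$. As in \cite{BNS}, we remove these functions by applying the Cauchy--Schwarz inequality once for each $i$. With $y^0,y^1$ independent and uniform in $Y^L$, this gives
$$\big|\E[1_{T_z}\,\chi(g)]\big|^{2^L}\le \E\,\chi\Big(\sum_{\omega\in\{0,1\}^L}(-1)^{|\omega|}g(y_1^{\omega_1},\dots,y_L^{\omega_L})\Big)=\E\,\chi\big(g(y^0-y^1)\big),$$
where the equality holds because $g$ is linear in each $y_i$. For independent uniform $h_1,\dots,h_L\in\F_q$, the right side equals
$$\big(\E\,\chi(h_1\cdots h_L)\big)^s=P(h_2\cdots h_L=0)^s\le(L/q)^s .$$
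So $|\E[1_{T_z}\,\chi(g)]|\le(L/q)^3$. Expanding the indicator of $g(y)=z$ in characters, we obtain
$$P\big(y\in T_z,\ g(y)=z\big)\ge\frac{\gamma}{q^2}-\frac{L^3}{q^3}>0 .$$

\paragraph{Positions.}
Number the elements of $Y$ from $0$ to $|Y|-1$, and write $\bar y_j$ for the number of $y_j$. With $M=2L|Y|$, associate with row $y$ the line
$$\ell_y(\xi)=\sum_{j=1}^L\bar y_jM^j(\xi-j).$$
The slopes $\sigma_y=\sum_j\bar y_jM^j$ are distinct integers. We order the rows by increasing slope.

For $1\le i\le L$, the value $\ell_y(i)$ depends only on $y_{-i}$. It also determines $y_{-i}$. Indeed, let $j\ne i$ be the largest index at which $y_{-i}$ and $y'_{-i}$ differ. Term $j$ of $\ell_y(i)-\ell_{y'}(i)$ has absolute value at least $M^j$, while the lower terms contribute less than $2L|Y|M^{j-1}=M^j$. Put $Q=2\nu+2$, and give the site $(i,y_{-i},x)$ the position $Q\ell_y(i)+x$. The sites of a column then have distinct positions.

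Let $\xi_i=i$ for $1\le i\le L$, and let $\xi_{L+1}=-\xi_0=N+L+2\max_y|\ell_y(0)|$. If $e_y$ has a site in column $i$, let $\alpha_{y,i}$ and $\beta_{y,i}$ be its position minus one and plus one. Otherwise let $\alpha_{y,i}=Q\ell_y(\xi_i)$ and $\beta_{y,i}=\alpha_{y,i}+1$. This gives (C1).

Both entries always lie between $Q\ell_y(\xi_i)$ and $Q\ell_y(\xi_i)+Q/2$. So each difference in (C2) is within $Q/2$ of $Q\sigma_y(\xi_i-\xi_{i-1})$. The latter grows by at least $Q$ from one row to the next, which gives (C2). From one row to the next, $\ell_y(\xi_{L+1})$ increases by at least $N$ and $\ell_y(\xi_0)$ decreases by at least $N$, which gives (C3).

For fixed $\theta$, all numbers in the construction are polynomial in the size of $H$. This proves Lemma~\ref{hard}.\qed

\section{Hardness of the adaptive stochastic $k$-center problem}

We turn a column system into a gadget in which $h$ centers suffice unless the demand contains a transversal. If it does contain one, together with some auxiliary vertices, then $h+1$ centers are needed. We obtain $h=2$ in a planar graph, and $h=1$ in a graph of bounded treewidth. An edge of integer length $\ell$ always stands for a path of $\ell$ unit edges. Every vertex, including the inner vertices of these paths, may be a center and appears in $\tV$ with probability $1/2$.

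Throughout the section, $\Phi$ is one more than the largest absolute value of a site position or of an entry $\alpha_{t,i},\beta_{t,i}$.

\subsection{Planar graph metrics}

\paragraph{Realizing a matrix by distances.}
Let $F_{t,i}$, for $1\le t\le N$ and $0\le i\le L+1$, be integers with $|F_{t,i}|\le\Phi$, such that $F_{t,i}-F_{t,i-1}$ is nondecreasing in $t$. Put $W=5\Phi(L+1)$ and take a grid on the pairs $(t,i)$. Every edge between consecutive rows has length $W$. The edge from $(t,i-1)$ to $(t,i)$ has length $3\Phi+F_{t,i}-F_{t,i-1}$, so a whole row has length at most $W$. Attach a \emph{source} to $(t,0)$ by an edge of length $(t+1)W+F_{t,0}$, and call $(N,i)$ the $i$th \emph{port}. We claim that the distance from source $t$ to port $i$ is
$$\kappa_i+F_{t,i},\qquad\text{where }\kappa_i=(N+1)W+3\Phi i .$$
This is the length of the path that follows row $t$ and then column $i$. A path that visits a row smaller than $t$ pays for two additional edges of length $W$, and saves at most $W$ along the rows. Any other path uses at least $N-t$ edges between rows. For each $1\le j\le i$, it also uses an edge between columns $j-1$ and $j$, which is at least as long as the corresponding edge of row $t$. This proves the claim.

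\paragraph{The gadget.}
By (C2), the construction applies to $-\alpha$ with the rows taken in reverse order, and to $\beta$. We keep the original row numbers. This gives one network with sources $a_t$ and ports $u_i$, and another with sources $b_t$ and ports $u_i'$, such that
\begin{equation}\label{distances}
\dist(a_t,u_i)=\kappa_i-\alpha_{t,i},\qquad\dist(b_t,u_i')=\kappa_i+\beta_{t,i}.
\end{equation}
Let $D$ be the total edge length of the two networks, and put $r=10D$. Note that $\Phi\le D$ and $\kappa_i\le2D$. We add three kinds of paths.
\begin{itemize}
\item \emph{Columns.} For $0\le i\le L+1$, join $u_i$ to $u_i'$ by a path of length $2(r-\kappa_i)$. Its vertex at distance $r-\kappa_i+x$ from $u_i$ along the path has \emph{position} $x$. Each site is identified with the vertex that has its column and position.
\item \emph{Spokes.} Join a new hub $z$ to every $a_t$, and a new hub $z'$ to every $b_t$, by paths of length $D$.
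\item \emph{Tails.} Attach two pendant paths of length $9D$ to each hub. The end of one is an \emph{anchor}, and the end of the other is a \emph{connector}.
\end{itemize}
Draw the two grids with their ports facing each other. Together with the columns, they form one subdivided grid of width $L+2$. The spokes form two disjoint fans along its side, and the tails lie in the outer face. So the gadget is planar and $O(L)$-outerplanar.

A route through a hub costs $2D$, and a whole column is longer than $r$. Hence the new paths do not change \eqref{distances}, and on column $i$,
\begin{equation}\label{reach}
a_t\text{ covers exactly the positions }x\le\alpha_{t,i},\qquad b_t\text{ covers exactly the positions }x\ge\beta_{t,i}.
\end{equation}

For $t<N$, we call the positions $(\alpha_{t,L+1},\alpha_{t+1,L+1}]$ of column $L+1$ a \emph{block}, and likewise the positions $(\alpha_{t+1,0},\alpha_{t,0}]$ of column $0$. The anchors, the sites and the vertices of the blocks are \emph{marked}. A set $S$ is \emph{loaded} if it contains both anchors, a transversal, and a vertex of every block.

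\paragraph{Covering properties.}
The gadget has the following properties, with $h=2$.
\begin{itemize}
\item[(G1)] For every $t$, some $h$ centers cover all vertices outside $e_t$. Some $h+1$ centers cover all vertices.
\item[(G2)] If $S$ is loaded, no $h$ centers cover the marked vertices of $S$.
\item[(G3)] Every marked vertex is at distance more than $r$ from every connector.
\item[(G4)] In the small case, $\tV$ is loaded with probability at least $2^{-\theta m-3}$.
\end{itemize}

For (G1), the vertex $a_t$ covers its own network and all spokes and tails at $z$. The same holds for $b_t$ on the other side. By \eqref{reach} and (C1), the two together miss exactly $e_t$. Moreover, $\dist(u_0,u_i)\le W<\dist(a_t,u_i)$ for every $i$. So a third center at $u_0$ reaches further than $a_t$ on every column, and covers $e_t$.

For (G2), a center that covers the anchor of $z$ must lie on a tail or a spoke at $z$, endpoints included. If it lies on the spoke of $a_t$ and is not $z$, move it to $a_t$. Otherwise move it to an arbitrary $a_t$. No column vertex becomes uncovered by this move. Indeed, a path from the old center to a column meets some source $a_{t'}$ first, and if $t'\ne t$, the path has already traversed a spoke of length $D\ge\dist(a_t,a_{t'})$. The same argument applies at $z'$, which needs a different center. So it suffices to show that every pair $a_t,b_{t'}$ misses a marked vertex of $S$ on some column. By \eqref{reach}:
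\begin{itemize}
\item if $t<t'$, the pair misses a whole block of column $L+1$;
\item if $t>t'$, it misses a whole block of column $0$;
\item if $t=t'$, it misses $e_t$.
\end{itemize}
A loaded set meets each of these sets.

For (G3), a marked column vertex is at distance at least $r-\kappa_i-\Phi\ge7D$ from both ends of its column, and an anchor is at distance $9D$ from its hub. Reaching a connector takes a further $9D$.

For (G4), a fixed smallest transversal is present with probability at least $2^{-\theta m}$, and both anchors are present with probability $1/4$. By (C3), all blocks are met with probability at least $1-2(N-1)2^{-N}\ge1/2$. These three events involve disjoint sets of vertices, so they are independent.

\paragraph{The reduction.}
We use only (G1)--(G4), and keep $h\in\{1,2\}$ as a parameter. Put $\eta=\epsilon/2$ and apply Lemma~\ref{hard} with $\theta=\delta\eta/32$. (We may assume that $\epsilon$ and $\delta$ are rational.) Take $T$ copies of the gadget, and join a connector of each copy to a connector of the next by an edge. These edges are bridges, so distances within a copy do not change. For the planar gadget, the resulting graph is still $O(L)$-outerplanar. Set
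$$k=\lfloor(h+\eta)T\rfloor,\qquad\mu=\frac{h+1}{h}-\epsilon,\qquad\rho=2^{-\lceil\eta m/16\rceil T}.$$
Then $\mu k<(h+1)T$. Since $m>3/\theta$, we also have $\eta m/16\ge2$.

Consider the large case. By Hoeffding's inequality, the demand in a given copy contains a transversal with probability at most $e^{-m/8}$. If it contains none, it is disjoint from some $e_t$, and $h$ centers suffice for that copy. By (G1), the event $\tau_r(\tV)>k$ therefore requires transversals in more than $\eta T$ copies. The copies are independent, so
$$f(r,k)\le2^T\,2^{-\eta Tm/8}\le\rho .$$

Now consider the small case. By (G3), a marked vertex can be covered only from its own copy. If every copy is loaded, (G2) therefore gives $\tau_r(\tV)\ge(h+1)T>\mu k$. By (G4),
$$f(r,\mu k)\ge2^{-(\theta m+3)T}>2^{-2\theta mT}=2^{-\delta\eta mT/16}\ge\rho^\delta .$$

Taking $T=1$ gives $k=h$. If the gadget has $n_0$ vertices, taking $T=n_0^{\lceil1/\epsilon\rceil}$ gives $n\le T^{1+\epsilon}$, and hence $k\ge T\ge n^{1-\epsilon}$. In both cases the graph and the binary expansion of $\rho$ have polynomial size. With $h=2$, this proves Theorem~\ref{planar}.\qed

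\subsection{Graphs of bounded treewidth}

If planarity is not required, one center can reach every column from both ends. Take vertices $a_0,a_1,\dots,a_N$, and ports $u_i,u_i'$ for $1\le i\le L$. For $t\ge1$, join $a_t$ to $u_i$ with length $4\Phi-\alpha_{t,i}$, and to $u_i'$ with length $4\Phi+\beta_{t,i}$. Join $a_0$ to every $u_i$ with length $3\Phi$. This network is bipartite and its edge lengths lie in $[3\Phi,5\Phi]$, so every edge is a shortest path between its ends.

Let $D$ be its total length, and put $r=10D$ and $\kappa_i=4\Phi$. Add columns $1,\dots,L$ as before. Add a single hub, with spokes of length $D$ to $a_1,\dots,a_N$ but not to $a_0$. Give the hub two tails of length $9D$, which end in an anchor and a connector. The marked vertices are the anchor and the sites. A set is loaded if it contains the anchor and a transversal.

For $t\ge1$, the vertex $a_t$ covers everything except $e_t$. The vertex $a_0$ covers all positions $x\le\Phi$, and hence all sites. This gives (G1) with $h=1$. A center that covers the anchor lies on a tail or a spoke. As before, it can be moved to some $a_t$ with $t\ge1$ without uncovering a site. So it covers no site of $e_t$, which gives (G2). Properties (G3) and (G4) follow as before.

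Deleting the hub and the $2L$ ports leaves a forest, so the gadget has treewidth at most $2L+2$. Joining copies by bridges preserves this bound. The reduction above, with $h=1$, now proves Theorem~\ref{treewidth}.\qed

\section{Approximation algorithms for the adaptive stochastic $k$-center problem}\label{alg}

For a given radius $r$, our algorithms compute a number $\hat f(r)$ with
\begin{equation}\label{sandwich}
f(r,\mu k)\le\hat f(r)\le f(r,k).
\end{equation}
We do this for each of the at most $n^2$ distances in $G$, including $0$, and return the least one with $\hat f(r)\le\rho$. The second inequality shows that this radius is at most $r^*$. The first shows that it satisfies $f(r,\mu k)\le\rho$.

From now on $r$ is fixed, and we write $\tau=\tau_r$. The function $\tau$ is monotone and subadditive, and adding a vertex increases it by at most one.

\subsection{Algorithm for a small number of centers}

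The factor $2$ comes from the following observation. Suppose that $S$ needs more than $2c$ centers. Then the part of $S$ missed by any $c$ centers needs more than $c$ centers. If this part is small for some choice of centers, it is a short witness that $c$ centers fail, and such witnesses can be enumerated. If it is large for every choice, then $S$ satisfies a system of linear inequalities, whose probability can be bounded by convex programming.

\begin{lemma}\label{estimate}
Let $c\ge1$ be an integer, and put $a=P(\tau(\tV)>c)$ and $b=P(\tau(\tV)>2c)$. A number in $[b,a]$ can be computed with error probability at most $\zeta$, in time $n^{O(c\log n)}$ times a polynomial in $\log(1/\zeta)$ and the length of the input.
\end{lemma}

Let $A$ and $B$ be the events with probabilities $a$ and $b$. For a set $C$ of at most $c$ centers, let $U_C$ be the set of vertices that $C$ does not cover. There are $J\le(n+1)^c$ sets $C$, and $A$ is the event that $\tV$ meets every $U_C$.

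\paragraph{The gap between $a$ and $b$.}
Call $v$ pivotal if $\tV\cup\{v\}\in B$ and $\tV\setminus\{v\}\notin B$. This event is independent of whether $v\in\tV$. If a vertex is pivotal and absent, then $\tau(\tV)=2c$. The Efron--Stein inequality for the indicator of $B$ therefore gives
\begin{equation}\label{ES}
b(1-b)\le\sum_vp_v(1-p_v)P(v\text{ is pivotal})\le n\,P(\tau(\tV)=2c)\le n(a-b).
\end{equation}
Since $a(1-a)\le b(1-b)+(a-b)$, it follows that
\begin{equation}\label{room}
a-b\ge\frac{a(1-a)}{n+1}.
\end{equation}

\paragraph{Sampling from a union.}
We use the method of \cite{KLM} in the following form. Let $A_1,\dots,A_K$ be events, each of which prescribes the presence or absence of some vertices. Let $\Omega$ be their union, and let $B'$ be an event that we can test. With $\mathrm{poly}(K,1/\eta,\log(1/\zeta))$ samples and error probability at most $\zeta/2$, we can compute a number in
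\begin{equation}\label{union}
\big[\,P(B'\cap\Omega),\ P(B'\cap\Omega)+\eta P(\Omega)\,\big].
\end{equation}
To see this, put $\sigma=\sum_jP(A_j)\le KP(\Omega)$, and return $0$ if $\sigma=0$. Otherwise pick $j$ with probability $P(A_j)/\sigma$, and sample $\tV$ conditioned on $A_j$. Record $\sigma$ if the sample lies in $B'$ and in no $A_i$ with $i<j$, and record $0$ otherwise. The recorded value has mean $P(B'\cap\Omega)$. Estimate this mean within $\eta\sigma/(2K)$, and add $\eta\sigma/(2K)$ to the estimate.

\paragraph{The case of large $a$.}
Put $\lambda=1/(256(n+1))$. Apply \eqref{union} to the events $\tV\cap U_C=\emptyset$, with $B'$ the whole space and $\eta=\lambda/(n+1)$. Subtracting the result from $1$ gives a number $g_1$ with
$$a-\frac{\lambda(1-a)}{n+1}\le g_1\le a .$$
If $g_1\ge\lambda$, then $a\ge\lambda$, and \eqref{room} shows that $g_1\in[b,a]$. In this case we return $g_1$. Otherwise $a\le2\lambda$, and from now on we may assume that
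\begin{equation}\label{small}
a\le\frac1{128(n+1)},\qquad a-b\ge\frac a{2(n+1)}.
\end{equation}

\paragraph{Scenarios with a short witness.}
Put $t=\lceil4\ln(2J)\rceil=O(c\log n)$. A \emph{witness} is a set $S$ with $|S|\le t$ and $\tau(S)>c$. Let $\Omega\subseteq A$ be the event that $\tV$ contains a witness. Let $R$ be the event that $|\tV\cap U_C|\ge t$ for every $C$. On $B$, we have $\tau(\tV\cap U_C)\ge\tau(\tV)-c>c$ for every $C$. Hence
\begin{equation}\label{split}
B\subseteq\Omega\cup R .
\end{equation}
We enumerate the witnesses and apply \eqref{union} with $B'=B$. This gives a number $g_2$ with
$$P(B\cap\Omega)\le g_2\le b+\frac a{4(n+1)} .$$

\paragraph{The remaining scenarios.}
Write $\kl(x,p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}$, and consider the convex program
$$\Delta=\min\Big\{\sum_v\kl(q_v,p_v):\ q\in[0,1]^V,\ \sum_{v\in U_C}q_v\ge t\text{ for every }C\Big\}.$$
We put $\Delta=\infty$ if no feasible point has finite value. We claim that
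\begin{equation}\label{convex}
P(R)\le e^{-\Delta}\le16a^2 .
\end{equation}

For the first inequality, assume that $P(R)>0$. The marginals $q_v=P(v\in\tV\mid R)$ are feasible. The conditional distribution has relative entropy $\ln(1/P(R))$ with respect to $P$. Since $P$ is a product distribution, this is at least $\sum_v\kl(q_v,p_v)\ge\Delta$.

For the second inequality, assume that $\Delta<\infty$ and let $q$ be optimal. Let $P'$ be the product distribution with marginals $(q_v+3p_v)/4$. By convexity, its relative entropy with respect to $P$ is at most $\Delta/4$. Under $P'$, each $U_C$ is missed with probability at most $e^{-t/4}\le1/(2J)$, so $P'(A)\ge1/2$. The data processing inequality gives
$$\frac\Delta4\ge\kl(P'(A),a)\ge\frac12\ln\frac1a-\ln2 ,$$
which proves \eqref{convex}.

Compute a rational $g_3$ between $e^{-\Delta}$ and $2e^{-\Delta}$, and return $g_2+g_3$. By \eqref{split}, \eqref{convex} and \eqref{small},
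$$b\le g_2+g_3\le b+\frac a{4(n+1)}+32a^2\le b+\frac a{2(n+1)}\le a .$$

\paragraph{Running time complexity.}
There are at most $(n+1)^t=n^{O(c\log n)}$ candidate witnesses. Testing whether a set needs more than $c$ or $2c$ centers takes time $n^{O(c)}$. To obtain $g_3$, it suffices to find $\Delta$ within an additive $1/4$. Fix $q_v=p_v$ whenever $p_v\in\{0,1\}$. The objective is then an affine function minus a sum of binary entropies. Round the coefficients of the affine part, and replace each entropy by its piecewise linear interpolation on a grid of spacing $1/\mathrm{poly}(n)$. The result is a linear program of size polynomial in $J$ and the length of the input. If $\Delta$ is finite, it is at most linear in the length of the input, so $g_3$ has polynomially many bits.

This proves Lemma~\ref{estimate}. Taking $c=k$ and $\zeta=1/(3n^2)$ proves Theorem~\ref{upper}(a).\qed

\subsection{Extension to graphs of bounded treewidth}

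We order the vertices so that $\tau$ is nearly additive over intervals. Then $\tau(\tV)$ is nearly determined by a scan that starts a new interval whenever the current one needs more than $c$ centers. This scan is a Markov chain. We cannot compute its transition probabilities, but Lemma~\ref{estimate} gives a chain that lies between the scans for $c$ and for $2c$.

\paragraph{Ordering the vertices.}
A graph of treewidth $w$ has a set of at most $w+1$ vertices whose removal leaves components of at most half the size. Find such a set by exhaustive search and list it first. Then list the components one after another, ordering each recursively. Identify $V$ with $\{1,\dots,n\}$ in this order. Let $Z_x$ be the set of vertices $v\le x$ that have a neighbor greater than $x$. It is contained in the separators on one branch of the recursion, so $|Z_x|\le\omega$, where $\omega=(w+1)(\lceil\log_2n\rceil+1)$.

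Every edge that leaves an interval $I=(x,y]$ has an endpoint in $Z_x\cup Z_y$. So if $C$ covers $S$, then $(C\cap I)\cup Z_x\cup Z_y$ covers $S\cap I$. For disjoint intervals $I_1,\dots,I_j$, this gives
\begin{equation}\label{additive}
\tau(S)\ge\sum_{i=1}^j\big(\tau(S\cap I_i)-2\omega\big).
\end{equation}
Put $c=\lceil10\omega/\epsilon\rceil$. If $k<(4c+2)/\epsilon$, we use Theorem~\ref{upper}(a). Assume from now on that $k\ge(4c+2)/\epsilon$.

\paragraph{Dynamic programming algorithm.}
Call an interval $I$ \emph{$c$-heavy} if $\tau(\tV\cap I)>c$. Let $H_c(x,j)$ be the probability that $(x,n]$ contains $j$ disjoint $c$-heavy intervals. The initial values are $H_c(x,0)=1$ for $0\le x\le n$, and we put $H_c(\infty,j)=0$ for all $j\ge0$. The function $H_c(x,j)$ is nonincreasing in $x$.

Let $Y_c(x)$ be the least $y$ for which $(x,y]$ is $c$-heavy, or $\infty$ if there is none. It is optimal to end the first interval as early as possible. For finite $y$, the event $Y_c(x)=y$ is independent of the demands after $y$. Hence, for $j\ge1$,
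\begin{equation}\label{recursion}
H_c(x,j)=\E\,H_c\big(Y_c(x),\,j-1\big).
\end{equation}
The same definitions and recursion apply with $2c$ in place of $c$.

For every interval $(x,y]$, apply Lemma~\ref{estimate} with the probabilities outside the interval set to zero. We obtain numbers $g(x,y)$ with
$$P(Y_{2c}(x)\le y)\le g(x,y)\le P(Y_c(x)\le y).$$
Both bounds are nondecreasing in $y$, so they remain valid when we replace $g(x,y)$ by $\max_{x<y'\le y}g(x,y')$. Then $g(x,\cdot)$ is the distribution function of a variable $\hat Y(x)$ with values in $\{x+1,\dots,n,\infty\}$. This variable is stochastically at least $Y_c(x)$ and at most $Y_{2c}(x)$. We compute a table $\hat H$ from the same initial values, using \eqref{recursion} with $\hat Y$ in place of $Y_c$. By induction on $j$,
$$\hat H(x,j)=\E\,\hat H(\hat Y(x),j-1)\le\E\,H_c(\hat Y(x),j-1)\le\E\,H_c(Y_c(x),j-1)=H_c(x,j).$$
In the same way, $\hat H(x,j)\ge H_{2c}(x,j)$.

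\paragraph{Computing the solution.}
We return $\hat f(r)=\hat H(0,j)$ for $j=\lfloor k/(c+1-2\omega)\rfloor+1$. If there are $j$ disjoint $c$-heavy intervals, \eqref{additive} gives $\tau(\tV)\ge j(c+1-2\omega)>k$. Thus $H_c(0,j)\le f(r,k)$.

Next, suppose that there are fewer than $j$ disjoint $2c$-heavy intervals. Each interval completed by the scan for $2c$ needs exactly $2c+1$ centers, and the remainder needs at most $2c$. The choice of $c$ ensures that $2c+1\le(2+\epsilon/2)(c+1-2\omega)$. Therefore
$$\tau(\tV)<(2c+1)j\le(2+\epsilon/2)k+2c+1\le(2+\epsilon)k .$$
Thus $f(r,(2+\epsilon)k)\le H_{2c}(0,j)$, and \eqref{sandwich} holds with $\mu=2+\epsilon$.

\paragraph{Running time complexity.}
We may assume that $k\le n$, so each table has polynomial size. Over all radii there are at most $n^4$ calls to Lemma~\ref{estimate}, and we take $\zeta=1/(3n^4)$. Every call, including those made when $k$ is small, has parameter $O(\omega/\epsilon^2)$. The total time is $n^{O(\epsilon^{-2}w\log^2n)}$ times a polynomial in the length of the input. This proves Theorem~\ref{upper}(b).\qed

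\paragraph{Moderate values of $\rho$.}
Finally, we explain why the lower bounds need a very small threshold. Let $\rho\le1/2$ and let the treewidth be fixed. Then $\tau(S)$ can be computed in polynomial time by the standard dynamic program, which records the distance from each vertex of a bag to its nearest center. The proof of \eqref{ES} also applies to $a=f(r,k)$ and $b=f(r,k+1)$, and gives $a\ge b+b(1-b)/n$. So $f(r,k+1)>\rho$ implies $f(r,k)\ge\rho+\rho/(2n)$. Sampling distinguishes this from $f(r,k)\le\rho$ using $\mathrm{poly}(n,1/\rho)$ scenarios. Hence one additional center suffices for a randomized algorithm whose running time is polynomial in $1/\rho$. By Theorem~\ref{treewidth}, reducing this dependence to $\log(1/\rho)$ requires nearly doubling the number of centers when the treewidth is a large constant, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\end{document}
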